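# A Three-Point Inequality for Pessimistic Model-based Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Uehara and Sun: with a realizable model class, Constrained Pessimistic Policy Optimization (CPPO) competes with every policy covered by the offline data, including history-dependent ones. The statistical part of the proof is a single application of Markov's inequality and a union bound. It yields an inequality between the true model and two candidate models, and both required properties of the version space follow by substitution. The proof is self-contained and has explicit constants. The same inequality covers the likelihood-ratio version of CPPO and infinite model classes.

## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from logged transitions, and the log may say nothing about much of the environment. The natural target is therefore the best policy that the data cover. Uehara and Sun (2022) showed that a realizable model class suffices to reach this target. Their algorithm, CPPO, keeps the models that are close to the maximum likelihood estimator (MLE) in empirical total variation (TV), and maximizes the worst value among them.

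The analysis needs two facts about this version space: it contains the true model, and all its members are accurate under the data distribution. The difficulty is that the constraint measures distance *to the MLE, on the sample*, while the conclusion needs distance *to the truth, in the population*. The original proof starts from a population bound for the MLE, transfers it to the sample, changes the center, and transfers the result back. This suggests a question:

> Can population accuracy be read directly from the empirical constraint, without first bounding the error of the MLE and without comparing any empirical distance to its mean?

It can. The idea is to tilt the square root of the likelihood ratio by the constraint itself, and to use the triangle inequality at a single state-action pair, before averaging.

**Our contributions.**

1. We prove a three-point inequality (Lemma 1) and deduce the main theorem of Uehara and Sun at full strength (Theorem 1). The algorithm, concentrability coefficient, rate and comparator class are theirs. The entire proof is Appendix A.1.
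2. We obtain their two other general guarantees from the same inequality (Theorems 2 and 3).

| Task | Uehara and Sun (2022) | This paper |
|---|---|---|
| Probabilistic input | Cited MLE theorem and two-sided Bernstein inequality | One exponential moment |
| The truth is feasible | Population-to-sample transfer with a variance bound | Substitute $Q=\widehat P$ |
| Feasible models are accurate | Recentering, a second variance bound, and a quadratic inequality | Substitute a feasible $Q$ |
| Model error to value error | Cited simulation lemma, with a remark on history dependence | One product inequality, for all policies |

*Table 1: The two proofs of Theorem 1.*

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and Section 5 gives an example. Proofs are in the appendices.

## 2 Related work

**Model-based pessimism.** The algorithms, the coefficient and the reduction to the two facts above are due to Uehara and Sun (2022). Blanchet et al. (2023) use empirical TV constraints with bracketing numbers in robust offline RL, so we claim no priority for that combination. Likelihood-ratio version spaces are analyzed by Liu et al. (2022), Bhardwaj et al. (2023) and Wang et al. (2024). Those analyses concern a different constraint and do not give Theorem 1.

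**Maximum likelihood.** Applying Markov's inequality to the square root of a likelihood ratio is classical (Wong and Shen, 1995; Zhang, 2006). It also underlies the MLE theorem of Agarwal et al. (2020), which the original proof cites. Inequality (5) below is Le Cam's (see Tsybakov, 2009, Section 2.4). Our linearization of $e^{-u}$ is the usual step in Chernoff's lower-tail bound. Exponential bounds involving the truth and two candidates are familiar from robust testing (Birgé, 2006). What we add is the tilt in (6) and the resulting inequality, which we have not seen elsewhere.

**Simulation lemmas.** The comparison of values under two models goes back to Kearns and Singh (2002). Our derivation keeps only the probability mass that the models share, an idea also used by Lobel and Parr (2024). History-dependent versions appear in Rimon et al. (2022) and Ni et al. (2025). This bound is not new, and we prove it to be self-contained.

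## 3 Preliminaries

Consider an MDP with states $\mathcal S$, actions $\mathcal A$, known reward $r\in[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $d_0$. A *model* is a transition density $P(s'\mid s,a)$ with respect to a base measure $\iota$. The true model is $P^\star$. Policies may be randomized and history-dependent, and $\Pi$ is any class of them. We write $V^\pi_P=\mathbb E^\pi_P\sum_{t\ge0}\gamma^t r(s_t,a_t)$. The occupancy $d^\pi_P$ is the mixture of the laws of $(s_t,a_t)$ with weights $(1-\gamma)\gamma^t$.

The dataset $\mathcal D$ consists of $n$ independent triples with $(s,a)\sim\rho$ and $s'\sim P^\star(\cdot\mid s,a)$. Its empirical mean is $\mathbb E_{\mathcal D}$. Throughout, $\delta\in(0,1)$. For models $P,Q$, define

$$
\Delta_{P,Q}(s,a)=\tfrac12\int|P-Q|(s'\mid s,a)\,\mathrm d\iota(s'),\qquad \Delta_P=\Delta_{P,P^\star},
$$

$$
w_P=P/P^\star,\qquad \ell(P)=\mathbb E_{\mathcal D}\ln w_P\in[-\infty,\infty).
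$$

We set $w_P=0$ where $P^\star=0$. Almost surely no such triple is sampled, so $\ell$ is the average log-likelihood, shifted to make $\ell(P^\star)=0$.

The functions $\min(P,P^\star)$ and $\max(P,P^\star)$ integrate to $1-\Delta_P$ and $1+\Delta_P$. Hence, for $s'\sim P^\star(\cdot\mid s,a)$,

$$
\mathbb E[\min(w_P,1)\mid s,a]=1-\Delta_P,\qquad \mathbb E[\max(w_P,1)\mid s,a]\le1+\Delta_P. \tag{1}
$$

**Partial coverage.** For a model class $\mathcal M$ and a comparator $\pi^*$, the concentrability coefficient of Uehara and Sun is

$$
C^\dagger_{\pi^*}=\sup_{Q\in\mathcal M}\frac{\mathbb E_{d^{\pi^*}_{P^\star}}\Delta_Q^2}{\mathbb E_\rho\Delta_Q^2},
$$

with $0/0=0$. The bounds below are vacuous when it is infinite.

## 4 Guarantees for Constrained Pessimism

CPPO computes $\widehat P\in\arg\max_{P\in\mathcal M}\ell(P)$, forms a version space $\mathcal M_{\mathcal D}\subseteq\mathcal M$, and returns

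$$
\hat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{Q\in\mathcal M_{\mathcal D}}V^\pi_Q .
$$

As in the original algorithm, the two maximizers are taken to exist.

### 4.1 With Total Variation Constraints

CPPO-TV uses $\mathcal M_{\mathcal D}=\{Q\in\mathcal M:\mathbb E_{\mathcal D}\Delta_{\widehat P,Q}^2\le\xi\}$. The following is Theorem 1 of Uehara and Sun, with their constants made explicit as $(c_1,c_2,c_3)=(8,1,8)$.

**Theorem 1 (PAC bound for CPPO-TV).** *Let $\mathcal M$ be finite with $P^\star\in\mathcal M$, and let $\xi=8\ln(|\mathcal M|/\delta)/n$. With probability at least $1-\delta$, simultaneously for all $\pi^*\in\Pi$,*

$$
V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le\frac{8}{(1-\gamma)^2}\sqrt{\frac{C^\dagger_{\pi^*}\ln(|\mathcal M|/\delta)}{n}}. \tag{2}
$$

The only fact about the data that we need is the next lemma.

**Lemma 1 (Three-point inequality).** *Let $\mathcal M$ be a finite set of models, not necessarily containing $P^\star$, and let $\xi=8\ln(|\mathcal M|/\delta)/n$. With probability at least $1-\delta$, for all $P,Q\in\mathcal M$,*

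$$
G(P,Q):=2\ell(P)+\mathbb E_{\mathcal D}\big[\Delta_P^2-\Delta_{P,Q}^2\big]+\tfrac14\mathbb E_\rho\Delta_Q^2\ \le\ \xi. \tag{3}
$$

When $P^\star\in\mathcal M$ we have $\ell(\widehat P)\ge0$, so the choice $P=\widehat P$ gives

$$
\underbrace{\mathbb E_{\mathcal D}\Delta_{\widehat P,P^\star}^2}_{\text{constraint at }P^\star}+\tfrac14\underbrace{\mathbb E_\rho\Delta_Q^2}_{\text{true error of }Q}\ \le\ \underbrace{\mathbb E_{\mathcal D}\Delta_{\widehat P,Q}^2}_{\text{constraint at }Q}+\ \xi\qquad\text{for all }Q\in\mathcal M. \tag{4}
$$

Thus, up to $\xi$, the constraint function is minimized at the truth and grows with the population error.

### 4.2 With Likelihood-Ratio Constraints

CPPO-LR uses $\mathcal M_{\mathcal D}=\{Q\in\mathcal M:\ell(Q)\ge\ell(\widehat P)-\bar\zeta\}$. Its guarantee comes from the diagonal $P=Q$ of (3).

**Theorem 2 (PAC bound for CPPO-LR).** *Theorem 1 also holds for CPPO-LR with $\bar\zeta=\xi/2$.*

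For infinite classes, say that a finite set $\mathcal N$ of models *dominates* $\mathcal M$ if every $P\in\mathcal M$ satisfies $P\le(1+1/n)\widetilde P$ pointwise for some $\widetilde P\in\mathcal N$. The bracketing number $N_{[]}(\epsilon,\mathcal M,\|\cdot\|_\infty)$ is the least number of intervals $[l,u]$ with $\|u-l\|_\infty\le\epsilon$ needed to cover $\mathcal M$.

**Theorem 3 (PAC bound for infinite classes).** *Let $P^\star\in\mathcal M$, and let a fixed set $\mathcal N$ dominate $\mathcal M$. Then Theorems 1 and 2 hold with $|\mathcal M|$ replaced by $4|\mathcal N|$, both in $\xi$ and in (2). If $\iota(\mathcal S)<\infty$, one can take $|\mathcal N|\le N_{[]}(1/(n\iota(\mathcal S)),\mathcal M,\|\cdot\|_\infty)$ whenever this number is finite.*

These statements contain Theorems 2 and 3 of Uehara and Sun.

### 4.3 Comparison to Earlier Proofs

The original proof of Theorem 1 bounds four quantities in turn:

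$$
\mathbb E_\rho\Delta_{\widehat P}^2\ \longrightarrow\ \mathbb E_{\mathcal D}\Delta_{\widehat P}^2\ \longrightarrow\ \mathbb E_{\mathcal D}\Delta_Q^2\ \longrightarrow\ \mathbb E_\rho\Delta_Q^2 .
$$

Standard tools shorten this chain. An in-sample MLE bound, as in Liu et al. (2022), lets it start at the second quantity, and a multiplicative Chernoff bound handles the last arrow. That route still needs two concentration results, each with its own proof and failure event, and a recentering step to join them.

Lemma 1 removes the chain. The quantity $\mathbb E_{\mathcal D}\Delta_Q^2$ is never estimated for a general feasible $Q$. The proof of the lemma is about as long as that of the MLE bound alone, which is the case $Q=\widehat P$ of (4).

For CPPO-LR the classical argument was already direct. There our point is only that no further probabilistic work is needed.

## 5 Example: Linear Mixture MDPs

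Let $\mathcal M=\{\theta^\top\psi(s,a,s'):\theta\in\Theta\}$ be a class of models, with $\Theta$ contained in the Euclidean ball of radius $R$ in $\mathbb R^d$. Assume that $\|\int\psi(s,a,s')V(s')\,\mathrm d\iota(s')\|_2\le1$ for all $(s,a)$ and all measurable $V:\mathcal S\to[0,1]$.

**Corollary 1 (PAC bound for linear mixture MDPs).** *If $P^\star\in\mathcal M$, then Theorems 1 and 2 hold with $|\mathcal M|$ replaced by $4(1+4dnR)^d$.*

In their remark "Guarantee of CPPO-TV", Uehara and Sun require $P^\star$ to be bounded away from zero for this class. Corollary 1 shows that the bound in terms of $C^\dagger_{\pi^*}$ holds without that condition.

## 6 Conclusion

The general guarantees for CPPO follow from one inequality, which places the algorithm's own constraint inside the exponential moment of the likelihood. We have not revisited the refined coverage coefficients or the Bayesian algorithm of Uehara and Sun, which are separate results.

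## Appendix A: Proofs for Section 4

### A.1 Total Variation Constraints (Proofs of Lemma 1 and Theorem 1)

**First step: the three-point inequality.** Fix $P,Q$ and consider one sample. Since $w_P=\min(w_P,1)\max(w_P,1)$, Cauchy–Schwarz and (1) give

$$
\mathbb E\big[\sqrt{w_P}\mid s,a\big]\le\sqrt{1-\Delta_P^2}\le e^{-\Delta_P^2/2}. \tag{5}
$$

The triangle inequality gives $\Delta_Q^2\le2(\Delta_P^2+\Delta_{P,Q}^2)$ at each $(s,a)$. Therefore

$$
\mathbb E\Big[\sqrt{w_P}\;e^{(\Delta_P^2-\Delta_{P,Q}^2)/4}\Big]
\le\mathbb E_\rho\, e^{-(\Delta_P^2+\Delta_{P,Q}^2)/4}
\le\mathbb E_\rho\, e^{-\Delta_Q^2/8}
\le e^{-\mathbb E_\rho\Delta_Q^2/16}. \tag{6}
$$

The last inequality uses $e^{-u}\le1-u/2$ on $[0,1]$, followed by $1-v\le e^{-v}$.

Multiplying (6) over the $n$ independent samples gives $\mathbb E\,e^{nG(P,Q)/4}\le1$. By Markov's inequality,

$$
\Pr\big(G(P,Q)>\xi\big)\le e^{-n\xi/4}=\delta^2/|\mathcal M|^2 .
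$$

A union bound over the $|\mathcal M|^2$ pairs proves Lemma 1. The rest of the proof is deterministic on this event.

**Second step: two substitutions.** Taking $Q=\widehat P$ in (4) makes its right side $\xi$, so $P^\star$ is feasible. Taking a feasible $Q$ makes its right side at most $2\xi$. Hence

$$
P^\star\in\mathcal M_{\mathcal D},\qquad \mathbb E_\rho\Delta_Q^2\le8\xi\quad\text{for all }Q\in\mathcal M_{\mathcal D}. \tag{7}
$$

**Third step: from models to values.** Fix $\pi^*\in\Pi$ and $Q\in\mathcal M_{\mathcal D}$. Along a trajectory, put $r_t=r(s_t,a_t)$ and $m_k=\min(w_Q(s_k,a_k,s_{k+1}),1)$. Both lie in $[0,1]$.

The trajectory laws under $Q$ and $P^\star$ have the same initial distribution and the same action kernels, however $\pi^*$ depends on the history. Their transitions satisfy $Q\ge\min(w_Q,1)P^\star$. Thus

$$
\mathbb E^{\pi^*}_Q[r_t]\ \ge\ \mathbb E^{\pi^*}_{P^\star}\Big[r_t\prod_{k<t}m_k\Big]\ \ge\ \mathbb E^{\pi^*}_{P^\star}\Big[r_t-\sum_{k<t}(1-m_k)\Big]\ =\ \mathbb E^{\pi^*}_{P^\star}\Big[r_t-\sum_{k<t}\Delta_Q(s_k,a_k)\Big],
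$$

using $1-\prod m_k\le\sum(1-m_k)$ and then (1). Multiply by $\gamma^t$ and sum over $t$. Since $\sum_{t>k}\gamma^t\le\gamma^k/(1-\gamma)$,

$$
V^{\pi^*}_{P^\star}-V^{\pi^*}_Q\le\frac{\mathbb E_{d^{\pi^*}_{P^\star}}\Delta_Q}{(1-\gamma)^2}\le\frac{\sqrt{8\xi\,C^\dagger_{\pi^*}}}{(1-\gamma)^2}. \tag{8}
$$

The second inequality uses Cauchy–Schwarz, the definition of $C^\dagger_{\pi^*}$ and (7).

Finally, $P^\star\in\mathcal M_{\mathcal D}$ and the choice of $\hat\pi$ give

$$
V^{\hat\pi}_{P^\star}\ge\inf_{Q\in\mathcal M_{\mathcal D}}V^{\hat\pi}_Q\ge\inf_{Q\in\mathcal M_{\mathcal D}}V^{\pi^*}_Q .
$$

Together with (8), this is (2). The event of Lemma 1 involves no policy, so the bound holds for all $\pi^*$ at once. ∎

### A.2 Likelihood-Ratio Constraints (Proof of Theorem 2)

Setting $P=Q$ in (3) gives $2\ell(Q)+\frac14\mathbb E_\rho\Delta_Q^2\le\xi$ for all $Q\in\mathcal M$. In particular $\ell(\widehat P)\le\xi/2$, so $P^\star$ is feasible. A feasible $Q$ has $\ell(Q)\ge-\xi/2$, so $\mathbb E_\rho\Delta_Q^2\le8\xi$. This is (7), and the third step applies unchanged. ∎

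### A.3 Infinite Classes (Proof of Theorem 3)

Apply Lemma 1 to $\mathcal N$. Given $P,Q\in\mathcal M$, choose dominating models $\widetilde P,\widetilde Q\in\mathcal N$. Then

$$
\ell(P)\le\ell(\widetilde P)+\frac1n,\qquad \Delta_{P,\widetilde P}=\int(P-\widetilde P)_+\,\mathrm d\iota\le\frac1n,\qquad \Delta_{Q,\widetilde Q}\le\frac1n .
$$

Squaring is 2-Lipschitz on $[0,1]$. Comparing the four terms of $G$ in order,

$$
G(P,Q)\le G(\widetilde P,\widetilde Q)+\frac{2+2+4+\frac12}{n}\le\frac{8\ln(4|\mathcal N|/\delta)}{n},
$$

because $8.5<8\ln4$. So (3) holds on all of $\mathcal M$ with the new $\xi$. The deductions of Theorems 1 and 2 from (3) did not use finiteness.

For the last claim, take a bracket $[l,u]$ of width at most $1/(n\iota(\mathcal S))$ that contains a model. Then $u\ge0$ and $1\le\int u\,\mathrm d\iota\le1+1/n$ at each $(s,a)$. Hence the model $u/\int u\,\mathrm d\iota$ dominates every model in the bracket. Take one such model per bracket. ∎

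## Appendix B: Proof for Section 5 (Corollary 1)

Fix $(s,a)$ and a coordinate $j$. Taking $V$ to be the indicator of $\{\psi_j>0\}$, and then of its complement, gives $\int|\psi_j|\,\mathrm d\iota\le2$. Hence $\int\|\psi\|_1\,\mathrm d\iota\le2d$.

Let $\epsilon=1/(2dn)$. A maximal $\epsilon$-separated subset of $\Theta$ is an $\epsilon$-net, and by comparing volumes it has at most $(1+2R/\epsilon)^d=(1+4dnR)^d$ points.

For a net point $\theta_0$, put $u=\theta_0^\top\psi+\epsilon\|\psi\|_1$. Then $\theta^\top\psi\le u$ whenever $\|\theta-\theta_0\|_2\le\epsilon$, and $1\le\int u\,\mathrm d\iota\le1+1/n$. The models $u/\int u\,\mathrm d\iota$ therefore dominate $\mathcal M$, and Theorem 3 applies. ∎
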